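# Exact persistence diagrams for long-window delay embeddings of pulse trains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study signals made of waveforms (atoms) of length at most $\ell$, seen through a sliding window of length $W$ with the $L^2$ distance. Assume that occurrences are separated by silences of length at least $W$. We prove that if $W\ge3\ell$, the Vietoris–Rips complex of the delay embedding is, at every scale, homotopy equivalent to the suspension of the Rips complex of the translated atoms and the zero signal. The constant 3 is optimal. The same holds for the distance to measure (DTM) Rips filtration when $W\ge5\ell$ and the mass of silent windows is at least the DTM parameter. The 1-dimensional diagram is therefore exactly that of a single-linkage clustering of the atoms, with explicit births, deaths and cycles, whatever the waveforms. For sampled noisy data, the formula holds up to an explicit error and gives an algorithm without matrix reduction. We also determine the unweighted 1-dimensional persistent homology of the set of all windows of trains with an arbitrarily small minimal gap, for distinct atoms of full support, bounded scales and long enough windows.

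## 1 Introduction

Many time series consist of short events that recur at irregular times, such as neural spikes, echoes or machine cycles. Frequent waveforms are regarded as normal and rare ones as anomalies. Common detectors tell them apart by local density (Breunig et al., 2000) or by clustering subsequences (Boniol et al., 2021). Bois, Tervil and Oudre (2024) proposed a topological route. They model the signal as a train of atoms, build the DTM Rips filtration (Anai et al., 2020) of its delay embedding, and declare normal the persistent 1-cycles that are born early.

Their method supposes that patterns can be read off the persistence diagram, with birth dates that reflect their frequencies. Their theorem compares the observed diagram with that of an ideal signal, but does not say what either diagram is. They also discuss, in their Remark 3, what 1-cycles add to a 0-dimensional analysis. To settle these points one has to compute the diagram. The difficulty is that the curves traced by the atoms can come close to themselves and to each other in many places, and each near-contact might create or destroy a loop.

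Earlier results on delay embeddings are mostly inequalities. Perea & Harer (2015) and Gakhar & Perea (2021) bound persistence from below for periodic and quasiperiodic signals. Robinson et al. (2024) associate a generator with each prominent sonar echo and bound its death from below. For any ordered point cloud, Hien (2026) maps the 0-dimensional homology of the recurrence plot onto the 1-dimensional homology of the cloud, but this map is not injective in general. Exact answers exist for special signals, such as a sinusoid whose embedding is a round circle (Adamaszek & Adams, 2017). We know of no exact formula for arbitrary waveforms.

We show that a long window sliding over isolated atoms acts as a suspension on the whole filtration. Its loops are thus the clusters of the dictionary. The guiding picture is due to Segal (1973) and McDuff (1975): labelled particles that vanish at both ends of an interval model a suspension. The use of cut points in Section 4.4 also comes from that theory, and our deformation lemma adapts Hausmann's (1995) crushings. What is new is that this picture holds for the actual window distances and DTM weights, with no loss in scale.

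**Contributions.**

- For isolated atoms and $W\ge3\ell$, we identify the Rips filtration at all scales and in all degrees. We do the same for the DTM filtration when $W\ge5\ell$ and there is enough silence (Theorem 1). This gives the exact 1-dimensional diagram and shows what birth dates measure (Corollaries 1 and 2).
- Under the same DTM assumptions and for continuous signals, the diagram of a sampled series with bounded noise is close to this formula. It can be approximated in $O(kn\log n)$ operations for $n$ samples and $k$ occurrences (Theorem 2).
- For the unweighted filtration of all possible windows, we allow many atoms per window. With short gaps and distinct atoms of full support, we compute $H_1$ at bounded scales for long enough windows. With long gaps, the suspension formula holds in a range of degrees (Theorem 3).
- For the unweighted filtration, we locate two sharp thresholds: $W=3\ell$ for the formula, and $W=\ell$ for being a suspension at all (Theorem 4).

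Section 2 sets up the problem and Section 3 describes the formula and the algorithm. Section 4 proves Theorems 1 to 3, and Section 5 treats short windows. Sections 2 and 4.1 consist of known material, adapted to our setting.

## 2 Background and problem formulation

Throughout, $\|\cdot\|$ is the norm of $L^2=L^2(\mathbb R)$, $T_sa=a(\cdot-s)$, and $\lambda$ is the Lebesgue measure.

### 2.1 Model and problem

A *dictionary* is a list of nonzero atoms $a_1,\dots,a_M\in L^2$, where $a_i$ vanishes outside $[0,\ell_i]$ and $\ell_i\le\ell$. We put $a_0=0$.

A *train* is a finite, possibly empty, sequence of *occurrences* $u=((i_1,t_1),\dots,(i_k,t_k))$ whose *gaps* $t_{j+1}-t_j-\ell_{i_j}$ are nonnegative. The occurrence $(i,t)$ occupies the open interval $(t,t+\ell_i)$. The signal of the train is
$$x_u=\sum_j T_{t_j}a_{i_j},$$
and $\mathbf k(u)\in\mathbb Z^M$ counts the occurrences of each atom.

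We fix a train in $[0,1]$ with signal $x$, in which $a_i$ occurs $k_i\ge1$ times, and we put $k=\sum_ik_i$. This is the model of Bois et al., where normal atoms are those with large $k_i$. Our problem is to express the persistent homology of the delay embedding of $x$ in terms of the $a_i$ and the $k_i$.

### 2.2 Topological data analysis background

A *weighted family* is a set $Z$ in which each element $z$ has a position $\bar z\in L^2$ and a weight $f(z)\ge0$. Positions may repeat. Put
$$E(z,z')=\max\Big(f(z),\ f(z'),\ \frac{f(z)+f(z')+\|\bar z-\bar z'\|}{2}\Big).$$

**Definition 1.** For $\alpha>0$, the simplices of $\mathsf{Rips}[Z,f]_\alpha$ are the finite sets $\sigma\subset Z$ such that $E(z,z')<\alpha$ for all $z,z'\in\sigma$, including $z=z'$. We write $K(Z)$ when $f$ and $\alpha$ are understood.

This is the filtration of Anai et al. with $p=1$, as used by Bois et al. The strict inequality does not affect diagrams. For $f=0$ it is the usual Rips filtration, with edges of length less than $2\alpha$.

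**Definition 2** (Chazal et al., 2011)**.** Let $\mu$ be a probability measure, let $0<m<1$, and let $r_t(v)=\inf\{r:\mu(\bar B(v,r))>t\}$. The DTM is the 1-Lipschitz function given by
$$d_{\mu,m}(v)^2=\frac1m\int_0^m r_t(v)^2\,dt=\frac1m\int_0^\infty 2r\,\big(m-\mu(\bar B(v,r))\big)_+\,dr. \tag{1}$$
The second equality is the layer-cake formula.

Two filtrations are *equivalent*, written $\simeq$, if they are linked by a zigzag of maps that commute with the inclusions and are homotopy equivalences for every $\alpha>0$. They then have isomorphic persistence modules.

We write $\Sigma$ for the unreduced suspension, so that $H_{j+1}(\Sigma K)\cong\tilde H_j(K)$. We write $\mathsf{Diag}_j$ for the diagram in degree $j$ over a field, and $d_b$ for the bottleneck distance.

### 2.3 Delay embeddings

Let $P$ be multiplication by the indicator of $[0,W]$. The delay embedding of $x$ is
$$X[t]=PT_{-t}x,\qquad 0\le t\le1-W.$$
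We denote its image by $X$, and by $\mu$ the law of $X[t]$ for uniform $t$. Finite delay vectors are treated in Section 4.3.

**Assumption 1** (isolated occurrences)**.** All gaps are at least $W$, and all occurrences lie in $[W,1-W]$.

This is the counterpart of Assumption 4 of Bois et al. Each window then meets at most one occurrence. Hence $X$ equals
$$X^{\rm iso}=\{PT_sa_i:\ 1\le i\le M,\ s\in\mathbb R\},$$
and for every Borel set $B$ not containing $0$,
$$\mu(B)=\frac1{1-W}\sum_{j=1}^M k_j\,\lambda\{s:PT_sa_j\in B\}. \tag{2}$$

**Assumption 2** (enough silence)**.** The DTM parameter satisfies $m\le\mu(\{0\})$.

We will refer to two cases.

- The *unweighted case*: $f=0$, $W\ge3\ell$, and Assumption 1 holds.
- The *DTM case*: $f=d_{\mu,m}$, $W\ge5\ell$, and Assumptions 1 and 2 hold.

## 3 Method

### 3.1 Motivation

Pushing a function out of the window can only reduce its visible norm. More precisely, for $h\ge0$,
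$$\begin{aligned}\|PT_h\psi\|^2&=\int_{-\infty}^{W-h}|\psi|^2&&\text{if }\psi=0\text{ on }(-\infty,0),\\ \|PT_{-h}\psi\|^2&=\int_h^{\infty}|\psi|^2&&\text{if }\psi=0\text{ on }(W,\infty).\end{aligned} \tag{3}$$
Both expressions are nonincreasing in $h$, and they apply to differences of translated atoms.

The windows whose atom is not truncated on the left can therefore be contracted to $0$ without increasing any distance. So can those whose atom is not truncated on the right. These two contractible pieces meet in the windows that show a whole atom, which suggests a suspension. The proof must also control the DTM weights and the simplices that lie in neither piece.

### 3.2 The pattern graph

For $0\le i,j\le M$, let
$$\Delta_{ij}=\min_{s\in\mathbb R}\|a_i-T_sa_j\|.$$
The minimum is attained with $|s|\le\ell$, and $\Delta_{i0}=\|a_i\|$.

In the unweighted case, set all $\beta_i=0$. In the DTM case, set $\beta_0=0$ and define $\beta_i\ge0$ by
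$$\beta_i^2=\frac1m\int_0^{\|a_i\|}2r\,\big(m-\nu_i(r)\big)_+dr,\qquad \nu_i(r)=\frac1{1-W}\sum_{j=1}^Mk_j\,\lambda\{s:\|a_i-T_sa_j\|\le r\}. \tag{4}$$
Number the atoms so that $\beta_0\le\beta_1\le\dots\le\beta_M$.

**Definition 3.** The *pattern graph* is the complete graph on $\{0,\dots,M\}$ with edge values
$$E_{ij}=\max\big(\beta_i,\ \beta_j,\ (\beta_i+\beta_j+\Delta_{ij})/2\big).$$
For $i\ge1$, choose a path from $i$ to $\{0,\dots,i-1\}$ whose largest edge value is minimal. Let $\delta_i$ be this value and $\pi(i)$ the end of the path. The *pattern diagram* $\mathcal D$ is the multiset of pairs $(\beta_i,\delta_i)$ with $\delta_i>\beta_i$.

The $\delta_i$ are the merge heights of single-linkage clustering, so they can be read from a minimum spanning tree (Gower & Ross, 1969).

### 3.3 Algorithm description

The dictionary is unknown in practice. Since the formula allows similar or equal atoms, each observed occurrence can serve as its own atom.

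**Algorithm 1.** The inputs are a sampled series, $W$, $m$ and a resolution $\rho$.

1. Replace by zero all samples of absolute value at most $\rho$. Form the step function $x'$ that keeps each value until the next sampling time.
2. Split $x'$ wherever two consecutive nonzero samples are at least $W$ apart. Treat each piece as an atom that occurs once.
3. Compute the cross-correlations of the pieces by fast Fourier transform, and deduce the $\Delta_{ij}$ and $\beta_i$.
4. Run Kruskal's algorithm on the pattern graph and return the pattern diagram.

## 4 Theoretical study

### 4.1 Overview of existing tools

**Lemma 1** (repeated points)**.** *A surjection $Z'\to Z$ that preserves positions and weights induces a homotopy equivalence $K(Z')\to K(Z)$.*

*Proof.* Any section is simplicial, and the resulting self-map of $K(Z')$ is contiguous to the identity. ∎

**Lemma 2** (crushing, after Hausmann, 1995)**.** *Let $Z_0\subset Z$, and let $\phi_h:Z\to Z$, $0\le h\le1$, satisfy $\phi_0=\mathrm{id}$, $\phi_h(Z_0)\subset Z_0$ and $\phi_1(Z)\subset Z_0$. Assume that the position and weight of each $\phi_hz$ are continuous in $h$, and that no $\phi_h$ increases a weight or a distance. Then $K(Z_0)\subset K(Z)$ is a homotopy equivalence.*

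*Proof.* Each $\phi_h$ is simplicial. Let $F$ be a finite subcomplex. For $z,z'$ in a common simplex of $F$, the continuous function $(h,h')\mapsto E(\phi_hz,\phi_{h'}z')$ is less than $\alpha$ on the diagonal of $[0,1]^2$. It is therefore less than $\alpha$ whenever $|h-h'|$ is small enough.

For such $h,h'$, the maps $\phi_h$ and $\phi_{h'}$ are contiguous as maps of pairs $(F,F\cap K(Z_0))\to(K(Z),K(Z_0))$. So the inclusion of this pair is homotopic to a map into $K(Z_0)$. Every map from a disc lands in a finite subcomplex, so the inclusion $K(Z_0)\subset K(Z)$ is a weak equivalence. Whitehead's theorem concludes. ∎

We use stability in the following form (Chazal et al., 2014, 2016). If a correspondence between two weighted families changes $E$ by at most $\eta$, their homology modules are $\eta$-interleaved. If the modules are q-tame, their diagrams are then within $\eta$ for $d_b$. Totally bounded sets with Lipschitz weights give q-tame modules, by comparison with finite nets.

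**Lemma 3.** *Let $\xi,\xi'$ be random elements of $L^2$ on the same probability space, with totally bounded images and $\|\xi-\xi'\|\le\eta$ everywhere. Weight each image by the DTM of its law, with the same $m$. Then the two diagrams are within $3\eta$ in every degree.*

*Proof.* Match $v=\xi(\omega)$ with $v'=\xi'(\omega)$. Distances change by at most $2\eta$. Hence so do the quantiles $r_t$ and the DTM values. Thus $E$ changes by at most $3\eta$. ∎

### 4.2 The suspension theorem

#### 4.2.1 Theorem statement

Let $D$ be the family consisting of $0$, with weight $0$, and of the translates $T_sa_i$ for $0\le s\le2\ell$, with weights $\beta_i$.

**Theorem 1.** *In the unweighted case and in the DTM case of Section 2.3, for every dictionary,*
$$\mathsf{Rips}[X,f]\ \simeq\ \Sigma\,\mathsf{Rips}[D,\beta].$$

Let $\gamma_i$ be the loop traced by atom $i$. It is the closed edge path from $0$ that visits $PT_sa_i$ for a finely spaced sequence of $s$ decreasing from $W$ to $-\ell$. We will see that it exists for every $\alpha>\beta_i$. By uniform continuity, its class does not depend on the sequence once the spacing is small enough. Put $\gamma_0=0$.

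**Corollary 1.** *In both cases and over every field,*
$$\mathsf{Diag}_1(\mathsf{Rips}[X,f])=\mathcal D.$$
*The point $(\beta_i,\delta_i)$ is represented by $\gamma_i-\gamma_{\pi(i)}$.*

In particular there are at most $M$ points, however much the atoms oscillate or resemble one another.

For the proof, let $Z=\{*\}\sqcup(\{1,\dots,M\}\times\mathbb R)$. Give $*$ the position $0$ and $(i,s)$ the position $PT_sa_i$, with the weights of these positions in $X$. By Lemma 1 we may replace $X$ by $Z$. For $S\subset\mathbb R$, let $Z_S$ consist of $*$ and all $(i,s)$ with $s\in S$.

Call an interval $J=[s_-,s_+]\subset[0,W-\ell]$ *admissible* if $f(*)=0$ and each $s\mapsto f(i,s)$ is continuous, nonincreasing on $[s_-,\infty)$ and nondecreasing on $(-\infty,s_+]$. When $f=0$, every such interval is admissible. Put
$$A=Z_{[s_-,\infty)},\qquad B=Z_{(-\infty,s_+]},\qquad U=K(A)\cup K(B).$$

The proof has three steps.

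- **Weight step:** Proposition 1 finds an admissible interval for the DTM.
- **Contraction step:** Proposition 2 shows that $U$ is a suspension.
- **Cone step:** Proposition 3 shows that the simplices outside $U$ change nothing.

#### 4.2.2 Weight step

**Proposition 1.** *In the DTM case, $J=[\ell,3\ell]$ is admissible. Moreover $f(i,s)\le\beta_i$ for all $s$, with equality on $J$.*

*Proof.* By Assumption 2, the integrand in the last expression of (1) vanishes for $r\ge\|v\|$. In particular $f(*)=0$. Continuity holds because the DTM is Lipschitz and translation is continuous in $L^2$.

Let $s\ge\ell$ and $h\ge0$, and put $v=PT_sa_i$ and $v'=PT_{s+h}a_i$. By (3), $\|v'\|\le\|v\|$. Fix $r<\|v'\|$, and suppose that $\|PT_{s'}a_j-v\|\le r$.

Then $|s'-s|<\ell$, since otherwise the two windows are orthogonal and their distance is at least $\|v\|$. Hence $s'>0$. Applying (3) to $T_{s'}a_j-T_sa_i$ gives
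$$\|PT_{s'+h}a_j-v'\|\le r.$$
Neither $\bar B(v,r)$ nor $\bar B(v',r)$ contains $0$. So (2) and the translation invariance of $\lambda$ yield $\mu(\bar B(v',r))\ge\mu(\bar B(v,r))$. By (1), $f(i,s+h)\le f(i,s)$.

The same argument with shifts to the left shows that $f(i,\cdot)$ is nondecreasing on $(-\infty,W-2\ell]$. Since $3\ell\le W-2\ell$, the interval $J$ is admissible and $f(i,\cdot)$ is maximal on it.

Finally, if $s\in J$ and $|s'-s|<\ell$, neither $T_sa_i$ nor $T_{s'}a_j$ is truncated by $P$. So $\mu(\bar B(v,r))=\nu_i(r)$ for $r<\|a_i\|$, and (1) reduces to (4). ∎

#### 4.2.3 Contraction step

**Proposition 2.** *If $J$ is admissible, then $K(A)$ and $K(B)$ are contractible for every $\alpha>0$, and $U\simeq\Sigma K(Z_J)$ as filtrations.*

*Proof.* On $A$, let $\phi_h(i,s)=(i,s+hW)$ and $\phi_h(*)=*$. Weights do not increase, by admissibility. Distances do not increase, by (3), because $s_-\ge0$. Lemma 2 gives $K(A)\simeq K(Z_{[W,\infty)})$.

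All positions in $Z_{[W,\infty)}$ are zero. Its complex is thus the full simplex on its vertices, which include $*$, and it is contractible. For $B$, shift to the left onto $Z_{(-\infty,-\ell]}$, using $s_+\le W-\ell$.

We have $K(A)\cap K(B)=K(Z_J)$. The double mapping cylinder of
$$K(A)\leftarrow K(Z_J)\to K(B)$$
maps to $U$ by projection, and to $\Sigma K(Z_J)$ by collapsing its two contractible ends. Both maps are homotopy equivalences (Hatcher, 2002, Chapter 0 and Section 4.G), and both commute with increasing $\alpha$. ∎

#### 4.2.4 Cone step

**Proposition 3.** *If $J$ is admissible and has length at least $2\ell$, then $U\subset K(Z)$ is a homotopy equivalence.*

*Proof.* Let $\sigma$ be a simplex outside $U$. It has vertices $(i,s)$ and $(i',s')$ with $s<s_-$ and $s'>s_+$, so $s'-s>2\ell$.

Let $w\ne*$ be any vertex of $\sigma$. Its shift is at distance more than $\ell$ from $s$ or from $s'$. So $\bar w$ is orthogonal to $\bar z$ for some $z\in\sigma$, and $\|\bar w\|\le\|\bar w-\bar z\|$. Since $f(*)=0$,
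$$E(w,*)\le E(w,z)<\alpha.$$
Thus $\sigma\cup\{*\}$ is a simplex.

It follows that $K(Z)=U\cup C$, where $C$ is the closed star of $*$. Because $*\in A\cap B$, the complex $U\cap C$ is a cone with apex $*$. Both $C$ and $U\cap C$ are contractible, so $C$ deformation retracts onto $U\cap C$. Hence $K(Z)$ deformation retracts onto $U$. ∎

#### 4.2.5 Conclusion of the proof and consequences

*Proof of Theorem 1.* Take $J=[0,2\ell]$ in the unweighted case and $J=[\ell,3\ell]$ in the DTM case. No atom of $Z_J$ is truncated, so $Z_J$ is a translate of $D$ with the same weights. Apply Propositions 2 and 3. ∎

*Proof of Corollary 1.* By Propositions 2 and 3, the Mayer–Vietoris boundary is an isomorphism of persistence modules
$$H_1(K(Z))\cong\tilde H_0(K(Z_J)).$$
For $\alpha>\beta_i$, the loop $\gamma_i$ exists because $f(i,\cdot)\le\beta_i$. It runs from $*$ to some $(i,s)\in Z_J$ inside $K(A)$ and returns inside $K(B)$. Its image is $[(i,s)]-[*]$.

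In $K(Z_J)$, the vertices with label $i$ are present exactly when $\beta_i<\alpha$, and small shifts then connect them all. Give $*$ the label $0$. Some edge joins labels $i$ and $j$ exactly when $E_{ij}<\alpha$. So the components of $K(Z_J)$ are those of the pattern graph below level $\alpha$.

An index $i\ge1$ is the smallest of its component exactly when $\beta_i<\alpha\le\delta_i$. For these indices, the classes $[i]-[\pi(i)]$ form a basis of $\tilde H_0$, by triangularity. Each class $[i]-[\pi(i)]$ vanishes for $\alpha>\delta_i$. This is the claimed interval decomposition. ∎

We can now say when a threshold on birth dates isolates the anomalies.

**Corollary 2.** *In the DTM case, assume that the atoms are Lipschitz on $\mathbb R$ and that no two are translates of each other. For small $m$ the diagram has exactly $M$ points, and*
$$\beta_i\sim\frac{m(1-W)}{2\sqrt3}\cdot\frac{\|a_i'\|}{k_i}\qquad(m\to0).$$
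*So, for small $m$, all normal atoms are born before all abnormal ones if*
$$\max_{i\ \rm normal}\frac{\|a_i'\|}{k_i}<\min_{i\ \rm abnormal}\frac{\|a_i'\|}{k_i},$$
*and this fails if the reverse strict inequality holds.*

*Proof.* For small $r$, only $j=i$ and small shifts contribute to $\nu_i(r)$. Since $\|a_i-T_sa_i\|\sim|s|\,\|a_i'\|$, we have $\nu_i(r)\sim\kappa r$ with $\kappa=2k_i/((1-W)\|a_i'\|)$. As $\nu_i$ is nondecreasing, (4) gives $\beta_i^2\sim m^2/(3\kappa^2)$. Meanwhile $\delta_i\ge\min_{j\ne i}\Delta_{ij}/2>0$. ∎

**Remark 1.** The proof of Theorem 1 uses only that $E$ is continuous and nondecreasing in the two weights and the distance, and equals the larger weight at distance zero. It therefore covers every parameter $p$ of Anai et al. It also applies unchanged to multivariate atoms.

### 4.3 Sampling and noise

Let $x$ be continuous, with modulus of continuity $\omega$. We observe $\hat y[j]=(x+\varepsilon)((j-1)\theta)$ for $1\le j\le n$, where $\theta=1/(n-1)$.

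Fix a dimension $d$ and an integer delay $\hat\tau\ge1$, and put $\tau=\hat\tau\theta$ and $W=d\tau$. The point cloud $\hat Y\subset\mathbb R^d$ consists of the $n'=n-(d-1)\hat\tau$ vectors
$$\hat Y[j]=(\hat y[j],\hat y[j+\hat\tau],\dots,\hat y[j+(d-1)\hat\tau]).$$
Let $\hat{\mathcal D}$ be its 1-dimensional DTM Rips diagram, for the empirical measure and the parameter $m$. This is the diagram studied by Bois et al., before subsampling.

**Theorem 2.** *In the DTM case, let $\rho\ge\|\varepsilon\|_\infty+\omega(2\tau)$. Then*
$$d_b(\hat{\mathcal D},\ \tau^{-1/2}\mathcal D)\le3\sqrt d\,\rho.$$
*Moreover, Algorithm 1 uses $O(kn\log n)$ arithmetic operations, and its output $\mathcal D'$ satisfies*
$$d_b(\hat{\mathcal D},\ \tau^{-1/2}\mathcal D')\le9\sqrt d\,\rho.$$

*Proof.* Identify a vector of $\mathbb R^d$ with the step function on $[0,W]$ that has $d$ steps of length $\tau$. This multiplies distances and DTM values by $\sqrt\tau$.

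For $\zeta$ uniform on $[0,1)$, let $t=\zeta(1-W)$ and $j=\lfloor\zeta n'\rfloor+1$. Since $n'\theta=1-W+\tau+\theta$, we have $(j-1)\theta-t\in(-\tau,2\tau)$. At every point of the window, $\hat Y[j]$ and $X[t]$ thus read the signal at times less than $2\tau$ apart. So their $L^2$ distance is at most $\sqrt W\rho$. Lemma 3 and Corollary 1 give the first bound.

If the sample at time $t$ survives step 1, then $|x(t)|>\omega(2\tau)$, so $x$ does not vanish on $[t,t+\theta]$. Hence $\{x'\ne0\}\subset\{x\ne0\}$. We also have $\|x'-x\|_\infty\le2\rho$.

Step 2 therefore finds at most one piece per occurrence, and $x'$ satisfies Assumptions 1 and 2 with atoms of length at most $\ell$. By Corollary 1, $\mathcal D'$ is exactly the diagram of the delay embedding of $x'$. Lemma 3 gives $d_b(\mathcal D,\mathcal D')\le6\sqrt W\rho$, and the second bound follows.

There are $k'\le\min(k,n)$ pieces, each with at most $L=\lfloor\ell/\theta\rfloor+1$ samples. Since $k\ell\le1$, we have $k'L\le2n$. Each function $s\mapsto\|a_i-T_sa_j\|^2$ is piecewise affine with $O(L)$ pieces, and one cross-correlation determines it.

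As a function of $r^2$, $\nu_i$ is then piecewise affine with $O(k'L)$ breakpoints. So (4) is evaluated by sorting them and sweeping once. Including Kruskal's algorithm, the total cost is $O(n+k'^2L\log n)=O(kn\log n)$. ∎

Unlike the estimate of Bois et al., these bounds have no term for the duration of the anomalies, because the anomalies are part of the formula. They are informative when the delay $\tau$ is small.

### 4.4 Many atoms per window

We now drop Assumption 1 and take $f=0$. For $g>0$, let $\mathcal C$ be the set of all trains in $\mathbb R$ whose gaps are at least $g$. Give $u\in\mathcal C$ the position $Px_u$, and let $X^g$ be the set of these positions. It is compact and contains $X^{\rm iso}$.

This is the set seen by a long random recording. Suppose that the successive pairs (atom, gap) are independent and identically distributed, with support $\{1,\dots,M\}\times[g,\infty)$. Almost surely, every finite train is then approximated somewhere in the recording, between two long silences. So the observed windows converge to $X^g$ in Hausdorff distance, and their diagrams converge to those of $X^g$.

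Let $\Lambda_\alpha\subset\mathbb Z^M$ be the subgroup generated by the vectors
$$\mathbf k(u)-\mathbf k(v),\qquad u,v\in\mathcal C\text{ lying in }[0,W],\quad\|x_u-x_v\|<2\alpha.$$
Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb Z^M$.

**Theorem 3.**

*(a) Assume that the atoms are distinct and that the support of each $a_i$ is all of $[0,\ell_i]$. For all $g,R>0$ there is $W_0$ such that, for $W\ge W_0$ and $0<\alpha\le R$, the map $\mathbf e_i\mapsto\gamma_i$ induces an isomorphism*
$$\mathbb Z^M/\Lambda_\alpha\ \cong\ H_1(\mathsf{Rips}[X^g,0]_\alpha;\mathbb Z).$$

*(b) For any dictionary and any integer $N\ge1$, if $\min(g,W)\ge(N+2)\ell$, then $X^{\rm iso}\subset X^g$ induces isomorphisms on the homology of Rips complexes, in all degrees $j\le N$ and at all scales.*

In (a), all bars below scale $R$ are born at $0$, and a bar dies only when two trains with different counts become close. In (b) with $N=1$, the entire diagram is the unweighted $\mathcal D$, however many atoms fit in a window.

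#### 4.4.1 Opening step

A *cut* of a train is a point of $[0,W]$ that no occurrence occupies. For a finite nonempty $S\subset[0,W]$, let $\mathcal C_S$ be the set of trains in $\mathcal C$ for which every point of $S$ is a cut. Put $c=\min S$ and $c'=\max S$.

Define $\phi_h$ on $\mathcal C_S$ as follows. Shift the occurrences left of $c$ by $-hW$, shift those right of $c'$ by $hW$, and leave the others in place. Gaps do not shrink, so $\phi_h$ preserves $\mathcal C_S$.

The left, middle and right parts of $x_u-x_v$ stay orthogonal under this motion. By (3), $\phi_h$ increases no distance. Finally, $\phi_1u$ has the same window as $u|_{[c,c']}$, the subtrain lying in $[c,c']$. Two facts follow.

- **(O1)** $K(\mathcal C_{\{c\}})$ is contractible. Indeed, Lemma 2 reduces it to the full simplex on the trains with no occurrence meeting $(0,W)$.
- **(O2)** The trains $u$ and $u|_{[c,c']}$ lie in the same component of $K(\mathcal C_{\{c,c'\}})$.

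#### 4.4.2 Short gaps

*Proof of Theorem 3(a).* By Lemma 1 we can work in $K(\mathcal C)$.

**Common cuts.** We claim that for large $W$, any three trains whose windows are pairwise within $2R$ have a common cut.

Otherwise, take counterexamples with $W\to\infty$. In each, there is a subinterval of the window of length $\sqrt W$ on which the three squared $L^2$ distances sum to $O(R^2/\sqrt W)$. Translate its centre to $0$.

Since gaps are at least $g$ and the dictionary is finite, we can extract a subsequence along which the three trains converge locally. The limits are trains, possibly infinite, with gaps at least $g$. The signals converge in $L^2_{\rm loc}$, so the three limits have the same signal.

The components of the support of this signal give the occurrences, and the atoms are distinct. The three limit trains therefore coincide. Choose a point at distance at least $g/2$ from all their occurrences. Far enough along the subsequence, it lies in the translated window and is a common cut. This is a contradiction.

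Fix such a $W$ and $\alpha\le R$. Every vertex, edge and triangle of $K(\mathcal C)$ now has a common cut. Let $\Gamma:\mathbb Z^M\to H_1(K(\mathcal C);\mathbb Z)$ send $\mathbf e_i$ to $\gamma_i$.

**Generators.** We compute with 1-chains modulo boundaries. For a cut $c$ of $u$, let $p(u,c)$ be a path in $K(\mathcal C_{\{c\}})$ from the empty train to $u$. By (O1) it is unique modulo boundaries, and for every edge with common cut $c$,
$$[u,v]=p(v,c)-p(u,c). \tag{5}$$
We claim that for cuts $c\le c'$ of $u$,
$$p(u,c)-p(u,c')=\Gamma\,\mathbf k(u|_{[c,c']}). \tag{6}$$
Both sides are additive under insertion of intermediate cuts, so assume that $[c,c']$ contains at most one occurrence. By (5), the left side is constant on each component of $K(\mathcal C_{\{c,c'\}})$. By (O2) we may replace $u$ by $u|_{[c,c']}$.

If this train is empty, both sides vanish. If it is one occurrence of $a_i$, let $p(u,c)$ bring it in from the right and let $-p(u,c')$ take it out to the left. Their sum is $\gamma_i$, which proves (6).

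Applying (5) to each edge of a closed path expresses it as a sum of terms of the form (6), up to sign. So $\Gamma$ is onto.

**Relations.** Let $u,v$ lie in $[0,W]$ with $\|x_u-x_v\|<2\alpha$. Both $0$ and $W$ are common cuts, so (5) and (6) give $\Gamma\mathbf k(u)=\Gamma\mathbf k(v)$. Thus $\Lambda_\alpha\subset\ker\Gamma$.

For the converse, let $u_{<c}$ be the subtrain to the left of a cut $c$. On an edge with common cut $c$, define
$$\Theta[u,v]=\mathbf k(u_{<c})-\mathbf k(v_{<c})\in\mathbb Z^M/\Lambda_\alpha.$$
Using another common cut $c'>c$ changes this by $\mathbf k(u|_{[c,c']})-\mathbf k(v|_{[c,c']})$. This vector is in $\Lambda_\alpha$, because restriction to $[c,c']$ does not increase the distance. So $\Theta$ is well defined. It is a cocycle because each triangle has a common cut.

Along $\gamma_i$, the atom first appears to the right of every cut. Consecutive copies overlap, so they lie on the same side of any common cut. The atom finally disappears to the left of every cut. Only this last edge contributes, and $\Theta(\gamma_i)=\mathbf e_i$. Hence $\Theta\circ\Gamma$ is the quotient map, and $\ker\Gamma\subset\Lambda_\alpha$. ∎

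#### 4.4.3 Long gaps

*Proof of Theorem 3(b).* Consider the $N+3$ points $G=\{0,\ell,\dots,(N+2)\ell\}\subset[0,W]$. An occurrence occupies at most one of them. Since $g\ge(N+2)\ell$, so does a whole train. Any $N+2$ trains thus have a common cut in $G$. Hence
$$V=\bigcup_{c\in G}K(\mathcal C_{\{c\}})$$
contains the $(N+1)$-skeleton of $K(\mathcal C)$.

Let $\mathcal C'\subset\mathcal C$ consist of the trains with at most one occurrence meeting $(0,W)$. Its set of positions is $X^{\rm iso}$. Likewise, $V'=\bigcup_{c\in G}K(\mathcal C'\cap\mathcal C_{\{c\}})$ contains the $(N+1)$-skeleton of $K(\mathcal C')$.

For nonempty $S\subset G$, at most one occurrence fits between $\min S$ and $\max S$. The opening maps $\phi_h$ preserve $\mathcal C'\cap\mathcal C_S$, and $\phi_1$ sends all of $\mathcal C_S$ into it. By Lemma 2, $K(\mathcal C'\cap\mathcal C_S)\subset K(\mathcal C_S)$ is a homotopy equivalence.

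These complexes are the intersections of the two covers. By Mayer–Vietoris and induction on the number of pieces, $V'\subset V$ is an isomorphism in homology. In degrees at most $N$, $V'$ and $V$ have the homology of $K(\mathcal C')$ and $K(\mathcal C)$. Lemma 1 concludes. ∎

## 5 Influence of the window length

We return to isolated atoms with $f=0$, and show that a long window is necessary.

**Theorem 4.** *Consider $\mathsf{Rips}[X^{\rm iso},0]$ for dictionaries of $L^2$ atoms of length at most $\ell$.*

*(a) For every $W<3\ell$, there are three continuous atoms for which $\mathsf{Diag}_1\ne\mathcal D$.*

*(b) For $W\ge\ell$, every complex of the filtration is homotopy equivalent to a suspension.*

*(c) Let $W<\ell$, and let $Q$ be a finite subset of a Euclidean space. For some dictionary, $Q$ embeds isometrically in $X^{\rm iso}$, and this embedding is injective on the homology of Rips complexes in all positive degrees and at all scales. In particular (b) fails for every $W<\ell$.*

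*Proof of (a).* After shrinking $\ell$ we may assume $2\ell\le W<3\ell$. Put $s_0=(W-\ell)/2$ and $\eta=(\ell-s_0)/2$. Let $b$ be continuous, of norm 1 and supported in $[0,\eta]$, and let $\tilde b=T_{\ell-\eta}b$. Take
$$a_1=b+\tilde b,\qquad a_2=3b+\tfrac34\tilde b,\qquad a_3=\tfrac34b+6\tilde b.$$
Comparing norms shows that $\Delta_{ij}\ge\sqrt2$ for all $i\ne j$. At $\alpha=0.6$, the pattern diagram thus predicts $\dim H_1=3$.

Apply Proposition 2 with $J=[0,W-\ell]$. It gives $\dim H_1(U)=3$. An edge outside $U$ joins orthogonal windows, so it forms a triangle with $*$ whose other two edges are in $U$. Hence $H_1(U)\to H_1(K(Z))$ is onto.

Consider $w=(1,s_0)\in A\cap B$, $u=(2,-\eta)\in B$ and $v=(3,s_0+\ell-\eta)\in A$. The large bumps fall outside the window, so
$$\bar w=T_{s_0}(b+\tilde b),\qquad\bar u=\tfrac34T_{s_0}b,\qquad\bar v=\tfrac34T_{s_0}\tilde b.$$
Their squared mutual distances are at most $9/8<(2\alpha)^2$, and $\|\bar u\|=\|\bar v\|=3/4$.

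The cycle $(*,v,w,u)$ is nonzero in $H_1(U)$, since its Mayer–Vietoris boundary is $[w]-[*]$. In $K(Z)$ it bounds the triangles $\{v,w,u\}$ and $\{*,v,u\}$. So $\dim H_1(K(Z))\le2$. ∎

*Proof of (b).* Partition $Z$ into $Z_{[0,\infty)}$ and its complement. Since $W\ge\ell$, the shifts used in Proposition 2 show that both parts span contractible complexes. Map $K(Z)$ simplicially to $[0,1]$ by sending one part to $0$ and the other to $1$. Collapsing the two contractible subcomplexes is a homotopy equivalence, and the quotient is the suspension of the fibre over $1/2$. ∎

*Proof of (c).* Realize $Q$ isometrically as Lipschitz functions $q_1,\dots,q_M$ in $L^2([0,W])$. Let $\eta=\min(\ell-W,W)/2$, and let $C\ge2\max_i\|q_i\|_\infty$ be large. Define
$$a_i=\begin{cases}q_i(\cdot-\eta)-C&\text{on }[\eta,\eta+W],\\ Ci&\text{on }[0,\eta)\cup(\eta+W,2\eta+W],\\0&\text{elsewhere.}\end{cases}$$
Call $|s+\eta|$ the *offset* of $(i,s)$. The vertices of offset $0$ form a copy of $Q$. Call a vertex *inner* if its offset is at most $\eta$. All other vertices, including $*$, are *outer*. We may assume $2\alpha\le\operatorname{diam}Q$, since otherwise $K(Q)$ is a simplex.

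Take inner vertices $z,z'$ with labels $i\ne j$, and let $t$ be the larger offset. Their windows differ by at least $C$ on an end interval of length $t$. On $[t,W-t]$, their difference is that of $q_i$ and $q_j$, each shifted by at most $t$. So, with $\kappa$ independent of $C$,
$$\|\bar z-\bar z'\|^2\ge\|q_i-q_j\|^2+(C^2-\kappa)t.$$
For large $C$, if $z$ and $z'$ are adjacent, then $q_i$ and $q_j$ are adjacent and $t\le\eta/2$.

A window of offset at most $\eta/2$ is at most $-C/2$ outside a subset of $[0,W]$ of measure $\eta/2$. An outer window is nonnegative on a subset of measure at least $\eta$. Their squared distance is at least $C^2\eta/8$, so for large $C$ they are not adjacent. A simplex with an outer vertex therefore has at most one inner label.

Let $L$ be $K(Q)$ with a new vertex $\infty$ joined to each $q_i$ by an edge, and with no other new simplex. Sending inner vertices of label $i$ to $q_i$ and outer vertices to $\infty$ defines a simplicial map $K(Z)\to L$.

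The composite $K(Q)\to K(Z)\to L$ is the inclusion. It is injective on homology in positive degrees, with any coefficients, because no simplex of dimension two or more was added. This proves the injectivity claim.

Every finite flag complex is a Rips complex of a slightly perturbed regular simplex. Taking a flag triangulation of the projective plane gives torsion in $H_1(K(Z);\mathbb Z)$, whereas the first homology group of a suspension is free. ∎

## 6 Conclusion

For isolated atoms, long windows and enough silence, the 1-dimensional persistent homology of the windows is the reduced 0-dimensional persistent homology of the patterns and the zero signal, taken modulo translation. In this regime, the 1-cycles of Bois et al. carry out a hierarchical clustering of whole patterns, and a spanning tree can replace matrix reduction. For small $m$ and Lipschitz atoms that are distinct up to translation, birth dates rank patterns by $\|a_i'\|/k_i$, so they depend on shape as well as frequency.

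Several questions remain open. We do not know whether the constant 5 in the DTM case is optimal. Theorem 3 does not cover DTM weights, and its threshold $W_0$ is not explicit. We have not analysed the largest-gap heuristics that Bois et al. use to choose their thresholds. Windows shorter than the atoms, which appear in some of their experiments, lie outside our formula, and Theorem 4 shows that it does not extend to them in general.
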